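# Simplifying the Meta-generalization Bound of MetaMix via One-sided Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Task augmentation is a common remedy for overfitting in meta-learning. Yao et al. (2021) support their method, MetaMix, with a bound on the gap between the empirical and population meta-risks. Their proof uses Rademacher complexity twice, once within tasks and once across tasks. We prove the bound with a variance calculation and one application of the scalar Hoeffding inequality. The idea is to factor the squared loss and whiten only one factor. The resulting bound is stronger: its constants are explicit, and one of the four terms and one of the assumptions disappear. It allows each task's head to be fitted to that task's data in any way. Short additional arguments make it uniform over a shared head or a learned head initialization.

## 1. Introduction

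A meta-learner sees finitely many tasks and finitely many samples from each, and it can overfit at both levels. MetaMix (Yao et al., 2021) counters this by interpolating samples within a task. For a two-layer network, its authors model the effect as a bound $\gamma$ on the second moment of the predictions. Their main result, Theorem 1 of that paper, controls the meta-generalization gap in terms of $\gamma$ and the rank of the features.

The original argument has several layers. Within each task, it applies a Rademacher deviation bound, which rests on symmetrization and the bounded differences inequality. It imports a complexity estimate from Zhang et al. (2021) and implicitly uses contraction to pass from predictions to losses. It then takes a union bound over tasks. Finally, it estimates a second Rademacher complexity, for functions of tasks, and applies the deviation bound again.

We compare the empirical meta-risk with its own expectation instead. It is an average of independent bounded numbers, one per task, so Hoeffding's inequality controls its fluctuation. What remains is a deterministic bias. For the squared loss, the bias is controlled by the variances of two sample means.

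The contributions are as follows. (1) We give a complete short proof of the theorem, with no symmetrization, contraction, Rademacher complexity or union bound over tasks (Appendix A). (2) We obtain a sharper inequality under fewer assumptions. (3) We prove two simultaneous versions by the same calculation. We also show that simultaneity over all assignments of heads to tasks, which the original statement does not assert, is impossible.

## 2. Preliminaries

Tasks $\mathcal T_1,\dots,\mathcal T_n$ are drawn independently from $p(\mathcal T)$. Each comes with a sample $\mathbf Z_i=\{(\mathbf x_{i,j},y_{i,j})\}_{j=1}^K$ of independent draws from $\mathcal T_i$, so the pairs $(\mathcal T_i,\mathbf Z_i)$ are i.i.d. Yao et al. write $n_T$ and $K^m$ for $n$ and $K$.

The model is $f_\phi(\mathbf x)=\phi^\top h$, with features $h=\sigma(\mathbf W\mathbf x)$. As in their function class, $\mathbf W$ is fixed and the head $\phi$ varies. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Heads, inputs (hence features) and labels are assumed bounded:

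$$
\|\phi\|\le a,\qquad \|h\|\le b,\qquad |y|\le c .
$$

Every loss $(\phi^\top h-y)^2$ therefore lies in $[0,M]$, where $M=(ab+c)^2$.

Let $\Sigma_{\mathcal T}=\mathbb E_{\mathcal T}[hh^\top]$. For $\gamma>0$, the admissible heads for a task are

$$
\Phi_{\mathcal T}=\{\phi:\ \|\phi\|\le a,\ \ \phi^\top\Sigma_{\mathcal T}\phi\le\gamma\}.
$$

We assume throughout that $\operatorname{rank}\Sigma_{\mathcal T}\le r$. The empirical and population losses on task $i$ are

$$
\hat L_i(\phi)=\frac1K\sum_{j=1}^K(\phi^\top h_{i,j}-y_{i,j})^2,\qquad
L_i(\phi)=\mathbb E_{\mathcal T_i}(\phi^\top h-y)^2 .
$$

A *head rule* is a map $\phi(\mathcal T,\mathbf Z)$ whose value lies in $\Phi_{\mathcal T}$ almost surely. This includes any fixed choice of one predictor per task, as well as heads fitted to the very samples on which they are evaluated. A rule may also use randomness drawn independently for each task, such as mixing coefficients. All maps are assumed measurable. With $\phi_i=\phi(\mathcal T_i,\mathbf Z_i)$, the empirical and population meta-risks are

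$$
\hat{\mathcal R}=\frac1n\sum_{i=1}^n\hat L_i(\phi_i),\qquad
\mathcal R=\mathbb E\,L_1(\phi_1).
$$

Yao et al. assume in addition that $\|\Sigma_{\mathcal T}^{\dagger/2}\,\mathbb E_{\mathcal T}h\|\le B$, where $\dagger$ denotes the pseudoinverse. Their theorem asserts that there are constants $C_1,\dots,C_4>0$ such that, for every admissible choice of predictors, with probability at least $1-\delta$,

$$
|\hat{\mathcal R}-\mathcal R|\le
C_1\sqrt{\frac{\gamma(r+B)}{K}}+C_2\sqrt{\frac{\log(n/\delta)}{K}}
+C_3\sqrt{\frac{\gamma B+1}{n}}+C_4\sqrt{\frac{\log(1/\delta)}{n}} .
\tag{1}
$$

Our proof uses two standard facts.

**Variance of a mean.** If $\xi_1,\dots,\xi_N$ are independent random vectors or matrices with $\mathbb E\|\xi_j\|^2\le s^2$, then

$$
\mathbb E\Big\|\frac1N\sum_{j=1}^N(\xi_j-\mathbb E\xi_j)\Big\|\le\frac{s}{\sqrt N}.
\tag{2}
$$

Indeed, the cross terms in the squared norm have mean zero, so its expectation is at most $s^2/N$.

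**Hoeffding's inequality** (Hoeffding, 1963). With probability at least $1-\delta$, an average of $n$ independent variables with values in $[0,M]$ is within $M\sqrt{\log(2/\delta)/(2n)}$ of its expectation.

## 3. One-sided Whitening

Fix a task and drop its index. The whitened feature $u=\Sigma^{\dagger/2}h$ has mean squared norm at most $r$, and an admissible head has $\|\Sigma^{1/2}\phi\|\le\sqrt\gamma$. To use these two facts, we factor the loss as

$$
(\phi^\top h-y)^2-y^2=(\phi^\top h)\,(h^\top\phi-2y)
$$

and rewrite only the first factor, as $(\Sigma^{1/2}\phi)^\top u$. Boundedness takes care of the second factor. Whitening both would bring in $\mathbb E\|u\|^4$, which the rank does not control.

For a scalar, vector or matrix function $g$ of a data point, let

$$
D[g]=\frac1K\sum_{j=1}^K g(\mathbf x_j,y_j)-\mathbb E_{\mathcal T}\,g
$$

be its sampling error. The factorization gives the following estimate, proved in Appendix A.

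**Lemma 1.** *For every task,*

$$
\mathbb E_{\mathbf Z}\sup_{\phi\in\Phi_{\mathcal T}}\big|\hat L(\phi)-L(\phi)-D[y^2]\big|
\ \le\ \varepsilon:=(ab+2c)\sqrt{\frac{\gamma r}{K}} .
$$

The term $D[y^2]$ has mean zero and does not involve the head. So however the head is fitted, the bias of its training loss is at most $\varepsilon$ in absolute value.

## 4. Theoretic Analysis

We first state the main bound and then turn to bounds that hold for many heads at once.

**Analysis of the Meta-generalization Gap.** Lemma 1 and Hoeffding's inequality give the following theorem, also proved in Appendix A.

**Theorem 1.** *For every head rule and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\hat{\mathcal R}-\mathcal R|\le(ab+2c)\sqrt{\frac{\gamma r}{K}}+M\sqrt{\frac{\log(2/\delta)}{2n}} .
\tag{3}
$$

*In particular, Eqn. (1) holds with $C_1=ab+2c$, $C_3=C_4=M$ and any $C_2\ge0$.*

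The assumption involving $B$ is not needed, and the constants depend only on $a$, $b$ and $c$. The only term of Eqn. (3) that persists as $n\to\infty$ is proportional to $\sqrt\gamma$. This strengthens the original conclusion that a smaller $\gamma$ reduces the gap, since the second term of Eqn. (1) grows with $n$ and is unaffected by $\gamma$.

**Analysis of Simultaneous Bounds.** In Eqn. (1), the predictors are quantified before the probability, so Theorem 1 proves the whole statement. The original proof also takes suprema at both levels, and simultaneous bounds are needed when parameters are trained on all tasks together. The next theorem gives one for each level. Put $\kappa_\delta=M\big(1+\sqrt{\log(1/\delta)/2}\big)$.

**Theorem 2.** *Let $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, simultaneously for all $\phi_1\in\Phi_{\mathcal T_1},\dots,\phi_n\in\Phi_{\mathcal T_n}$,*

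$$
\Big|\frac1n\sum_{i=1}^n\big(\hat L_i(\phi_i)-L_i(\phi_i)\big)\Big|\le\varepsilon+\frac{\kappa_\delta}{\sqrt{nK}} .
$$

*(b) Let $A(\mathcal T,\mathbf Z)$ be a matrix with $m$ columns and operator norm at most $a$. Let $\Theta$ be the set of $\theta$ in the unit ball of $\mathbb R^m$ for which $A(\mathcal T,\mathbf Z)\theta$ is a head rule, and denote that rule's meta-risks by $\hat{\mathcal R}(\theta)$ and $\mathcal R(\theta)$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,*

$$
|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\varepsilon+\frac{\kappa_\delta}{\sqrt n}.
$$

Part (b) gives Eqn. (1) uniformly over $\Theta$, with the constants of Theorem 1 and no dependence on $m$. Taking $A=aI$ covers all admissible heads shared by the tasks.

Part (b) also covers a head initialization learned from a bounded set. A fixed schedule of gradient steps on a quadratic objective, such as the squared loss on mixed features, produces an affine function of the starting point. Appending a constant coordinate and rescaling puts this function in the form $A\theta$, with $a$ chosen to bound the operator norm of $A$.

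Some restriction on the family of rules is necessary in part (b).

**Proposition 1.** *There is a task distribution with $a=b=c=\gamma=r=B=1$ such that, for all $n$ and $K$, the supremum of $|\hat{\mathcal R}-\mathcal R|$ over all head rules is almost surely at least $1/3$. Rules that depend on the task alone suffice.*

For fixed $\delta$, the right side of Eqn. (1) tends to zero as $n=K\to\infty$. Hence the original theorem cannot be read as holding on a single event for all assignments of heads to tasks. Theorem 2 and Proposition 1 are proved in Appendix B. Neither is used for Theorem 1.

## 5. Discussion with Related Works

The setting and Eqn. (1) are due to Yao et al. (2021). They build on Zhang et al. (2021), who bound the Rademacher complexity of covariance-constrained predictors in terms of the rank. Yao, Zhang and Finn (2022) follow the same two-level route for task interpolation. These are the closest proofs we know. The Rademacher approach extends to other Lipschitz losses and to classes where only the predictions are bounded. Our argument is specific to the setting of Eqn. (1), with the squared loss and bounded heads and features.

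The ingredients of our proof have precedents. Comparing the meta-risk with the expected training loss goes back to Maurer (2005, 2009), and Denevi et al. (2018a) use that quantity under the name *future empirical risk*. One-sided whitening is familiar in kernel ridge regression (Caponnetto and De Vito, 2007). In particular, our estimate of $D[uh^\top]$ is the unregularized, finite-rank form of one in Lin, Guo and Zhou (2017). Theorem 2(b) uses the fact that the meta-objective is quadratic in a shared vector, which Denevi et al. (2018b) exploit for ridge regression around a common mean. Our contribution is to combine these ideas so that the complexity arguments behind Eqn. (1) become unnecessary.

## 6. Conclusion

The meta-generalization bound of MetaMix splits into a bias and a fluctuation. Whitening one factor of the squared loss bounds the bias by a multiple of $\sqrt{\gamma r/K}$, and Hoeffding's inequality bounds the fluctuation. This proves the original theorem with one term and one assumption fewer.

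## Appendix A. Detailed Proof of the Main Bound

**Proof of Lemma 1.** Let $u=\Sigma^{\dagger/2}h$. If $\Sigma v=0$, then $\mathbb E(v^\top h)^2=0$, so $h$ lies in the range of $\Sigma$ almost surely. Thus $h=\Sigma^{1/2}u$ almost surely, and $\mathbb E\|u\|^2=\operatorname{tr}(\Sigma^\dagger\Sigma)\le r$. For all $\phi$,

$$
(\phi^\top h-y)^2-y^2=(\Sigma^{1/2}\phi)^\top\big(uh^\top\phi-2uy\big).
$$

Apply the linear map $D$ and then the Cauchy–Schwarz inequality. For all $\phi\in\Phi_{\mathcal T}$,

$$
\big|\hat L(\phi)-L(\phi)-D[y^2]\big|\le\sqrt\gamma\,\Big(a\,\big\|D[uh^\top]\big\|+2\,\big\|D[uy]\big\|\Big).
$$

The right side does not depend on $\phi$. Since $\mathbb E\|uh^\top\|^2\le b^2r$ and $\mathbb E\|uy\|^2\le c^2r$, Eqn. (2) bounds its expectation by $(ab+2c)\sqrt{\gamma r/K}$. ∎

**Proof of Theorem 1.** Apply Lemma 1 conditionally on $\mathcal T_1$. Since $D[y^2]$ has mean zero,

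$$
|\mathbb E\hat{\mathcal R}-\mathcal R|
=\Big|\mathbb E\big[\hat L_1(\phi_1)-L_1(\phi_1)-D[y^2]\big]\Big|\le\varepsilon .
\tag{4}
$$

The variables $\hat L_i(\phi_i)$ are independent and lie in $[0,M]$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$
|\hat{\mathcal R}-\mathbb E\hat{\mathcal R}|\le M\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

Adding the two bounds gives Eqn. (3). Eqn. (1) follows because $B\ge0$ and $\sqrt{\log(2/\delta)/2}\le1+\sqrt{\log(1/\delta)}$. ∎

## Appendix B. Detailed Proofs for the Simultaneous Bounds

Here we replace Hoeffding's inequality by the bounded differences inequality (McDiarmid, 1989). Let $S$ be a function of $N$ independent variables, and suppose that replacing any one of them changes $S$ by at most $M/N$. Then, with probability at least $1-\delta$,

$$
S\le\mathbb ES+M\sqrt{\frac{\log(1/\delta)}{2N}} .
\tag{5}
$$

**Proof of Theorem 2.** (a) Condition on the tasks, so that the $nK$ data points are independent. Let $S$ be the supremum of the left side over all admissible $\phi_1,\dots,\phi_n$, and let $D_i$ be the sampling error on task $i$. By Lemma 1 and Eqn. (2),

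$$
\mathbb ES\le\varepsilon+\mathbb E\Big|\frac1n\sum_{i=1}^nD_i[y^2]\Big|\le\varepsilon+\frac{c^2}{\sqrt{nK}} .
$$

Replacing one data point changes $S$ by at most $M/(nK)$. Apply Eqn. (5) with $N=nK$, and use $c^2\le M$.

(b) Put $g_{i,j}=A(\mathcal T_i,\mathbf Z_i)^\top h_{i,j}$, so that $\|g_{i,j}\|\le ab$. Let $Q_i$, $q_i$ and $s_i$ be the averages over $j$ of $g_{i,j}g_{i,j}^\top$, $y_{i,j}g_{i,j}$ and $y_{i,j}^2$. Then

$$
\hat{\mathcal R}(\theta)=\frac1n\sum_{i=1}^n\big(\theta^\top Q_i\theta-2\theta^\top q_i+s_i\big).
$$

This formula defines $\hat{\mathcal R}(\theta)$ on the whole unit ball, with each summand in $[0,M]$. Let

$$
S=\sup_{\|\theta\|\le1}\big|\hat{\mathcal R}(\theta)-\mathbb E\hat{\mathcal R}(\theta)\big|.
$$

The triples $(Q_i,q_i,s_i)$ are independent, and their components have norms at most $a^2b^2$, $abc$ and $c^2$. Applying Eqn. (2) to each component gives

$$
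\mathbb ES\le\frac{a^2b^2+2abc+c^2}{\sqrt n}=\frac M{\sqrt n}.
$$

Replacing one triple changes $S$ by at most $M/n$. By Eqn. (5), $S\le\kappa_\delta/\sqrt n$ with probability at least $1-\delta$. Finally, Eqn. (4) gives the deterministic bound $|\mathbb E\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\varepsilon$ for every $\theta\in\Theta$. Adding the two bounds proves the claim. ∎

**Proof of Proposition 1.** Take the scalar feature $h\equiv1$. Index the tasks by $t$, uniform on $[0,1]$, and give task $t$ the constant label $y=t$. The assumptions hold with $a=b=c=\gamma=r=B=1$, and $\Phi_t=[-1,1]$.

For a finite set $F\subset[0,1]$, consider the rule that uses the head $t$ when $t\in F$ and the head $0$ otherwise. Every such rule has $\mathcal R=\int_0^1t^2\,dt=1/3$. Whichever tasks $t_1,\dots,t_n$ are drawn, the rule with $F=\{t_1,\dots,t_n\}$ has $\hat{\mathcal R}=0$. ∎
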